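# Normalizing Flows Are Not Closed under Conditioning if UP Needs Nearly Maximal Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Whang, Lindgren and Dimakis solve an inverse problem by training a second flow, for the given observation, and composing it with a fixed flow prior. Known hardness results show that such a pre-generator can be hard to find. We show that a small one need not exist, assuming that some language in UP has worst-case circuit complexity $2^{n-o(n)}$. We construct a near-identity coupling flow in dimension $d$ and a worst-case observation whose posterior has $M=d^{\omega(1)}$ modes. For every size $S$ between a fixed polynomial in $d$ and $M$, the best generator with $S$ gates has KL divergence $\log(M/S)\pm O(\log d)$ from this posterior. A table of stored modes attains this value. Conversely, this law implies a search version of the assumption, and that version is all the proof needs. Under a separate assumption on one-way permutations, we obtain an $\Omega(d)$ divergence for typical observations and generators of size $2^{\Omega(d)}$. The latter result is unconditional when the prior is a black box.

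## 1 Introduction

We ask whether the posterior of a normalizing flow can be written as a generative model of comparable size.

The question comes from the method of Whang et al. (2021). Given a pre-trained flow $f$ and an observation $y^*$, they train a *pre-generator* $\hat f$ so that $f\circ\hat f$ maps Gaussian noise to an approximate posterior. They motivate the method by proving that conditional sampling from flows is NP-hard. Posterior sampling with generative priors is now also known to be cryptographically hard for noisy, typical observations (Gupta et al., 2024).

These theorems do not limit what a pre-generator can represent. When the encoded problem has one solution, the posterior concentrates near one location, which can be stored in the weights. The known results therefore allow every small flow to have a small pre-generator for every observation. If that were so, every failure of the method could be repaired by better training of a polynomially larger model.

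The difficulty in ruling this out is that a generator chooses its own outputs. It may produce solved instances of a problem without being able to solve a given instance. For example, the pairs $(P(w),w)$ are easy to generate even when $P$ is one-way. Our main tool shows that this advantage disappears for problems on which circuits cannot improve on table lookup.

**Our contributions:**

- Under a worst-case circuit lower bound (Hypothesis H), we construct a posterior that can only be memorized: up to $O(\log d)$ nats, no generator beats a table of modes of the same size. The prior is one near-identity coupling layer, and the observation is a worst-case one. The bound allows any architecture and unlimited training.
- We prove the converse. Hypothesis H is both necessary and sufficient for such posteriors to exist.
- Under an assumption on one-way permutations with preprocessing, we prove an exponential size lower bound for typical observations. For a black-box prior, the same bound needs no assumption.

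All of these lower bounds hold for exact conditioning and for Gaussian smoothing with $\sigma\le1$. Hypothesis H is a much stronger lower bound than $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and we do not derive it from a standard cryptographic assumption.

## 2 Background

Asymptotic statements refer to sequences of instances of growing dimension. Logarithms are natural unless a base is shown. The size of a Boolean circuit counts its inputs, its outputs and its gates, which have fan-in at most two. A *sampler* is a circuit whose inputs are uniform random bits.

### 2.1 Normalizing Flows

All our priors are single additive coupling layers (Dinh et al., 2015):
$$f(z_1,z_2)=(z_1,\;z_2+g(z_1)),\qquad (z_1,z_2)\sim\mathcal N(0,I_d),\quad z_1\in\mathbb R^k .$$
The task is inpainting. The second block is observed with Gaussian noise of standard deviation $\sigma\in[0,1]$, where $\sigma=0$ means exact conditioning. With $s^2=1+\sigma^2$, the posterior of the missing block is
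$$\pi(z)\propto\exp\Big(-\frac{\|z\|^2}{2}-\frac{\|y^*-g(z)\|^2}{2s^2}\Big).\tag{1}$$

### 2.2 Variational Inference

We measure a variational distribution by the work needed to draw one sample.

**Definition (cost).** A distribution $q$ on $\mathbb R^k$ has *cost at most $S$* if some sampler of size $S$ outputs a vector $\tilde x$ of signed fixed-point numbers that can be coupled with $x\sim q$ so that $\Pr[\|x-\tilde x\|_\infty\ge d^{-3}]\le 1/d$. We write
$$\operatorname{gap}(S)=\inf\{D_{\rm KL}(q\,\|\,\pi): q\text{ has cost at most }S\}.$$

A model that reaches this accuracy with $T$ operations in $b$-bit arithmetic has cost $T\operatorname{poly}(b)$. This covers composed flows, non-invertible generators, diffusion models and unrolled Markov chains. The sampler may depend arbitrarily on $f$, $y^*$ and $\sigma$. The joint KL divergence minimized by Whang et al. is at least the divergence on the missing block, so our lower bounds apply to their objective.

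Our posteriors consist of many copies of one simple bump. Let $\odot$ denote the coordinatewise product.

**Definition ($M$-modal).** The posterior $\pi$ is *$M$-modal* if there are a set $V\subseteq\{\pm1\}^k$ of $M$ *modes* and a set $\Omega\subseteq[d^{-3},\infty)^k$ with the following properties.

1. A circuit of size $\operatorname{poly}(d)$ recognizes $V$.
2. The *cells* $u\odot\Omega$, for $u\in V$, have total mass at least $1-2^{-k}$. For $r\in\Omega$, the density $\pi(u\odot r)$ is the same for all $u\in V$.
3. Let $\pi_\Omega$ be the law of $r$ within a cell. Some law $\nu$ on $\Omega$ of cost $\operatorname{poly}(d)$ satisfies $D_{\rm KL}(\nu\|\pi_\Omega)=O(\log d)$.

Storing $J$ modes and choosing uniformly among their bumps gives divergence $\log(M/J)+O(\log d)$. We call this *memorization*.

### 2.3 Search Problems

A search problem is a relation $R\subseteq\{0,1\}^n\times\{0,1\}^p$ between instances $a$ and witnesses $w$. A circuit $C$ *solves* $a$ if $(a,C(a))\in R$. A table of size $2^n\operatorname{poly}(n,p)$ solves every solvable instance.

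**Definition ($K$-hard).** The problem $R$ is *$K$-hard* if:

- a circuit of size $K$ checks membership in $R$;
- every instance has at most $K$ witnesses;
- every circuit that solves all solvable instances has size at least $2^n/K$.

**Hypothesis H.** There is a sequence of $K$-hard problems with $n\to\infty$ and $K=2^{o(n)}$.

The class UP consists of the NP languages with at most one witness per instance. Hypothesis H holds if one such language has circuit complexity $2^{n-o(n)}$ for infinitely many $n$. Witnesses may be much longer than instances, so exhaustive search over witnesses does not refute it. One candidate is the parity of the number of prime factors of $2^{n^4}+a$, for $0\le a<2^n$. Appendix B.2 shows that H is true relative to a random permutation.

## 3 Hardness of Representing the Posterior

Our main result determines the best variational approximation at every size. All proofs are in the appendices.

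**Theorem 1.** *Assume Hypothesis H, with parameters $n$ and $K$. There are coupling flows of dimension $K\le d\le\operatorname{poly}(K)$ with one observed coordinate, and observations with $|y^*|\le\operatorname{poly}(d)$, such that the following hold for every $\sigma\in[0,1]$.*

1. *The map $g$ is a ReLU network with one hidden layer, $O(d)$ units and $O(\log d)$-bit rational weights. Both $f$ and $f^{-1}$ are $(1+1/d)$-Lipschitz.*
2. *The posterior is $M$-modal, with $M\ge2^{n/4-1}=d^{\omega(1)}$.*
3. *Every $q$ of cost at most $S$ satisfies*
$$D_{\rm KL}(q\|\pi)\ge\log\frac MS-O(\log d),\qquad d_{\rm TV}(q,\pi)\ge1-\frac2d-\frac{S\operatorname{poly}(d)}M.\tag{2}$$
4. *For an absolute constant $c$ and all $d^c\le S\le M$,*
$$\operatorname{gap}(S)=\log(M/S)\pm O(\log d).$$

Thus every polynomial-size pre-generator gives total variation error tending to one. If $K=\operatorname{poly}(n)$, this remains true up to size $\exp(d^{\Omega(1)})$. The upper bound in part 4 comes from memorization.

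The assumption cannot be weakened.

**Theorem 2.** *Suppose that a sequence of $M$-modal posteriors with $M=d^{\omega(1)}$ satisfies $\operatorname{gap}(S)\ge\log(M/S)-O(\log d)$ for all $S$. Then Hypothesis H holds, with $n=\lceil\log_2M\rceil$ and $K=\operatorname{poly}(d)$.*

Independent copies make the gap almost linear in the dimension.

**Corollary 3.** *Assume Hypothesis H and fix $\alpha>0$. There are polynomial-size coupling flows with one hidden layer, and worst-case observations, such that $\operatorname{gap}(d^C)\ge d^{1-\alpha}$ for every fixed $C$, every $\sigma\in[0,1]$ and all sufficiently large $d$ in the sequence.*

As in the reduction of Whang et al., the observations above lie far in the tail of the prior. For typical observations we use a different assumption. Let $P$ be a permutation of $\{0,1\}^p$, and write its outputs as $(v,a)$ with $a\in\{0,1\}^n$. Call the prefix $v$ *$K$-resistant* if, for every $S$, every circuit of size $S$ computes $P^{-1}(v,a)$ from $a$ for at most $KS$ strings $a$. The circuit may depend on $v$, so this asks for more than one-wayness.

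**Theorem 4.** *Let $n<p=O(n)$. Suppose that $P$ has a circuit of size $\operatorname{poly}(n)$, that $K$ is at least this size, and that a $1-\delta$ fraction of the prefixes are $K$-resistant. Then there is a ReLU coupling flow of dimension $d=2p-n+1$, with size and Lipschitz constant $\operatorname{poly}(d)$, that has the following property. For each $\sigma\in[0,1]$, with probability $1-\delta-O(1/d)$ over an observation drawn from the model, the posterior is $2^n$-modal and*
$$\operatorname{gap}(S)\ge\log(2^n/S)-O(\log K)\qquad\text{for all }S.$$
*In particular, if $K\le2^{cn}$ for a small absolute constant $c>0$, then every $q$ of cost at most $2^{n/2}$ has $D_{\rm KL}(q\|\pi)=\Omega(d)$ and $d_{\rm TV}(q,\pi)\ge1-O(1/d)$.*

**Corollary 5 (black-box prior).** *Build the same flow from a uniformly random permutation $P$ of $\{0,1\}^{4n}$, and allow all circuits to contain gates for $P$. With probability at least $1-2^{-n}$ over $P$, the lower bounds of Theorem 4 hold with $\delta=0$ and $K=O(n^2)$.*

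Here the prior is no longer a small network. One gate for $P$ suffices to evaluate $f$, $f^{-1}$ or their Jacobians, so the corollary covers pre-generators that call the prior as a subroutine.

## 4 From Pre-generators to Circuits

**Generating and solving.** Call a set $U$ of instances a *$K$-core* of $R$ if, for every $S$, every circuit of size $S$ solves at most $KS$ instances in $U$. The following unconditional theorem is the main step. It says that on a core, a sampler can do no more than repeat instances from a short list.

**Theorem 6.** *There is an absolute constant $c$ with the following property. Let $U$ be a $K$-core of $R$, with $K\ge\max(n,p,2)$. Let $G$ be a sampler of size $S$ that always outputs either a pair in $R$ or a failure symbol $\bot$. Let $\mu(a)$ be the probability that it outputs a pair with instance $a$. Then, for every $\eta\in(0,1)$,*
$$\mu\Big(\Big\{a\in U:\ \mu(a)\le\frac1{S(K/\eta)^c}\Big\}\Big)\le\eta .$$

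To prove it, we hash each generated instance to obtain the seed for the next run of $G$. This links solved instances into chains, as in the inversion algorithms of Hellman (1980) and Fiat and Naor (1999). Only the two ends of each chain are stored. Given an instance on a chain, a circuit walks to the end, looks up the start, and replays the chain until the witness appears. One table entry then serves many instances, which is impossible on a core.

**From the worst case to every mode.** Hypothesis H allows most instances to be easy, and a generator could produce only those. We therefore remove easy instances greedily until a core remains. The modes are long tuples of solved instances that satisfy a hash constraint. The length forces every mode to contain a core instance. The constraint leaves so few tuples that no two share an instance, so a generator cannot obtain new modes by recombining old ones.

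**From modes to a flow.** The tuples are encoded as satisfying assignments of a formula. A coupling layer then places one bump at each of them.

## 5 Related Work

**Hardness of posterior sampling.** Whang et al. (2021), Gupta et al. (2024) and Bruna and Han (2024) give lower bounds for algorithms that receive the problem as input. Those results do not constrain a model chosen after the observation is known. Xun et al. (2025) give efficient samplers under log-concavity assumptions. The idea of steering a fixed generator through a learned latent distribution appears in Engel et al. (2018).

**Expressiveness of generative models.** Existing limitations use the depth or conditioning of a flow (Cornish et al., 2020; Koehler et al., 2021), the conditionals of an autoregressive model (Lin et al., 2021), or the denoiser of a diffusion (Montanari and Vu, 2025). Our bounds use only the cost of drawing a sample.

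**Lower bounds for samplers.** The closest work is in complexity theory. Viola (2012) studies restricted classes of samplers. Shaltiel and Silbak (2024) use hardness against nondeterministic circuits to construct functions whose graphs are hard to sample outside a small set. Our list property in Appendix A follows the form of their definition. Their bounds concern samplers smaller than the time needed to compute the function, whereas ours concern samplers superpolynomially larger than the prior.

Goldberg and Sipser (1991) and Wee (2004) give oracles relative to which recognizable sparse sets cannot be compressed. Corollary 5 is in that tradition. The keyless multi-collision resistance of Bitansky et al. (2018) postulates that an efficient short program cannot list many preimages of one value. That assumption restricts generation directly. We derive such a restriction from the worst-case difficulty of solving given instances, and we prove a converse.

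**Borrowed techniques.** The chains and the separate treatment of frequent values are due to Hellman (1980) and Fiat and Naor (1999). Using a different hash at each step is due to Oechslin (2003). Mazor and Pass (2024) and Hirahara et al. (2024) implemented such algorithms as circuits. The greedy construction of a core is in the spirit of Impagliazzo (1995), and thinning solutions by hashing follows Valiant and Vazirani (1986).

## 6 Conclusion

Under Hypothesis H, composing flows can fail because no small model of the posterior exists. Neither smoothing with $\sigma\le1$, nor dropping invertibility, nor unlimited training repairs this, and the best achievable divergence is that of memorization. This sharp law is equivalent to the hypothesis.

We do not know whether a merely superpolynomial lower bound follows from a weaker assumption. Our results also concern the full posterior. They do not preclude accurate pixelwise means and variances, which a short list of samples can supply.

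## References

- Batcher, K. Sorting networks and their applications. *AFIPS*, 1968.
- Bitansky, N., Kalai, Y. T., and Paneth, O. Multi-collision resistance: a paradigm for keyless hash functions. *STOC*, 2018.
- Bruna, J. and Han, J. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745, 2024.
- Cornish, R., Caterini, A., Deligiannidis, G., and Doucet, A. Relaxing bijectivity constraints with continuously indexed normalising flows. *ICML*, 2020.
- Dinh, L., Krueger, D., and Bengio, Y. NICE: Non-linear independent components estimation. *ICLR Workshop*, 2015.
- Engel, J., Hoffman, M., and Roberts, A. Latent constraints: Learning to generate conditionally from unconditional generative models. *ICLR*, 2018.
- Fiat, A. and Naor, M. Rigorous time/space trade-offs for inverting functions. *SIAM J. Comput.*, 1999.
- Goldberg, A. and Sipser, M. Compression and ranking. *SIAM J. Comput.*, 1991.
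- Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
- Hellman, M. A cryptanalytic time-memory trade-off. *IEEE Trans. Inf. Theory*, 1980.
- Hirahara, S., Ilango, R., and Williams, R. Beating brute force for compression problems. *STOC*, 2024.
- Impagliazzo, R. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.
- Koehler, F., Mehta, V., and Risteski, A. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.
- Lin, C.-C., Jaech, A., Li, X., Gormley, M., and Eisner, J. Limitations of autoregressive models and their alternatives. *NAACL*, 2021.
- Mazor, N. and Pass, R. The non-uniform Perebor conjecture for time-bounded Kolmogorov complexity is false. *ITCS*, 2024.
- Montanari, A. and Vu, V. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.
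- Oechslin, P. Making a faster cryptanalytic time-memory trade-off. *CRYPTO*, 2003.
- Shaltiel, R. and Silbak, J. Explicit codes for poly-size circuits and functions that are hard to sample on low entropy distributions. *STOC*, 2024.
- Valiant, L. and Vazirani, V. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.
- Viola, E. The complexity of distributions. *SIAM J. Comput.*, 2012.
- Wee, H. On pseudoentropy versus compressibility. *CCC*, 2004.
- Whang, J., Lindgren, E. M., and Dimakis, A. G. Composing normalizing flows for inverse problems. *ICML*, 2021.
- Xun, Z., Gupta, S., and Price, E. Posterior sampling by combining diffusion models with annealed Langevin dynamics. *NeurIPS*, 2025.

## A Proof of Hardness Results

### A.1 Preliminaries

We identify bits with signs. A uniformly random affine map over $\mathbb F_2$ has uniform, pairwise independent values, and its circuit size is at most a constant times the product of its input and output lengths.

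A product of $k\le d$ one-dimensional laws, each bounded by a constant or with Gaussian tails, has cost $\operatorname{poly}(d)$. To see this, truncate each coordinate to $[-d,d]$, round it to a grid of spacing $\Theta(d^{-4})$, round the probabilities to precision $\Theta(d^{-8})$, and use a table.

**Lemma 7 (simultaneous lookups).** *Fix a table with $T$ entries whose keys and values have at most $\ell$ bits. If $\ell\ge\log_2(T+Q)$, a circuit of size $O((T+Q)\ell^3)$ answers $Q$ simultaneous queries to the table.*

*Proof.* Sort the entries and queries together by key, with entries first in case of ties. The network of Batcher (1968) does this with $O((T+Q)\log^2(T+Q))$ comparators, each of size $O(\ell)$. In one pass, copy each entry's value to the queries that follow it with the same key. Then sort by original position. ∎

We say that $V\subseteq\{\pm1\}^k$ has the *list property with parameter $K$* if the following holds. For every sampler of size $S$ and every $\eta\in(0,1)$, there is a list of at most $S(K/\eta)^{O(1)}$ elements of $V$ such that the sampler outputs an unlisted element of $V$ with probability at most $\eta$.

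**Lemma 8.** *Let $\pi$ be $M$-modal.*

*(a) Let $u$ have a law $\theta$ on $V$ with entropy $H(\theta)$, and let $r\sim\nu$ be independent of $u$. The law $q$ of $u\odot r$ satisfies $D_{\rm KL}(q\|\pi)\le\log M-H(\theta)+O(\log d)$.*

*(b) If $V$ has the list property with parameter $K$, then every $q$ of cost at most $S$ satisfies*
$$D_{\rm KL}(q\|\pi)\ge\log\frac MS-O(\log(Kd)),\qquad d_{\rm TV}(q,\pi)\ge1-\frac2d-\frac{S(Kd)^{O(1)}}M.$$

*Proof.* (a) The cells are disjoint and each has mass at least $1/(2M)$. By the chain rule, the divergence is at most $\log(2M)-H(\theta)+D_{\rm KL}(\nu\|\pi_\Omega)$.

(b) Apply the list property, with $\eta=1/d$, to the signs of $\tilde x$. This gives a list of length at most $N=S(Kd)^{O(1)}$. Let $Z$ be the union of the cells of the unlisted modes.

If $x$ lies in the cell of $u$ and $\|x-\tilde x\|_\infty<d^{-3}$, then $\tilde x$ has signs $u$. Hence $q(Z)\le2/d$. On the other hand,
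$$\pi(Z^c)\le N/M+2^{-k}\le2N/M.$$
This proves the total variation bound.

The KL bound is trivial if $2N\ge M$. Otherwise, data processing for the indicator of $Z$ gives
$$D_{\rm KL}(q\|\pi)\ge\Big(1-\frac2d\Big)\log\frac M{2N}-\log2\ge\log\frac MN-O(1),$$
because $\log M\le d$. ∎

### A.2 Solving Instances with a Sampler

*Proof of Theorem 6.* Put $\Lambda=K/\eta\ge2$. Let $t$ be a positive integer, to be chosen at the end, and set
$$B=t^2,\qquad m=t^2S,\qquad L=\frac{8mt}{\eta^2},\qquad N=BL=\frac{8t^5S}{\eta^2}.$$
Let $W=\{a\in U:\mu(a)\le1/N\}$, and suppose that $\mu(W)>\eta$.

Then $\eta N\le|W|\le2^n$. It follows that $m\le2^n$. It also follows that the logarithms of $S,t,B,m,L$ are all $O(\Lambda)$, with a constant that does not depend on $t$.

**Removing frequent instances.** Let $F=\{a:\mu(a)>1/L\}$. Then $|F|\le L$, and $F$ is disjoint from $W$. Define $G^+$ to run $G$ independently
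$$\kappa=\lceil\eta^{-1}\log(8t/\eta)\rceil=O(\Lambda^2)$$
times. It returns the first pair whose instance is outside $F$, or $\bot$ if there is none.

Each run succeeds with probability $\alpha\ge\mu(W)>\eta$. For $a\notin F$, the probability that $G^+$ outputs instance $a$ is $\mu^+(a)=\mu(a)\,(1-(1-\alpha)^\kappa)/\alpha$. Therefore
$$\mu^+(W)\ge\eta,\qquad \Pr[G^+=\bot]\le\frac\eta{8t},\qquad \max_a\mu^+(a)\le\frac1{\eta L},\qquad \max_{a\in W}\mu^+(a)\le\frac1{\eta N}.\tag{3}$$

**Chains.** For each *tag* $b\in[B]$ and *step* $j\in[t]$, choose an independent random affine map $h_{b,j}$ from $\{0,1\}^n$ to the seeds of $G^+$. Fix $m$ distinct starting strings in $\{0,1\}^n$. For each tag and each starting string $a_0$, form the chain
$$(a_j,w_j)=G^+(h_{b,j}(a_{j-1})),\qquad j=1,\dots,t,$$
which stops if $\bot$ occurs. Two chains with the same tag *meet* if they have the same instance at the same step. A chain is *good* if it never produces $\bot$ and meets no other chain.

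If two chains with the same tag differ at step $j-1$, their seeds at step $j$ are independent and uniform. By (3), they first meet at step $j$ with probability at most $1/(\eta L)$. So a fixed chain fails to be good with probability at most
$$\frac\eta8+\frac{mt}{\eta L}=\frac\eta4.$$

**Counting distinct instances.** A *position* consists of a tag, a starting string and a step in $[t]$. There are $T=Bmt=\eta^2N/8$ positions. Each holds an element of $W$ with probability at least $(1-\eta/8)\eta\ge7\eta/8$. Hence it holds an element of $W$ and lies on a good chain with probability at least $5\eta/8$.

We claim that two distinct positions both lie on good chains and hold the same element of $W$ with probability at most $1/(\eta N)$. Let their tags and steps be $(b,j)$ and $(b',j')$, with $j\ge j'$.

- If $b\ne b'$ or $j>j'$, condition on every hash except $h_{b,j}$. This fixes the second instance. The first is a fresh output of $G^+$, unless its chain has already stopped.
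- If $b=b'$ and $j=j'$, goodness requires the two preceding instances to differ. Given this, the two outputs are independent.

In both cases the claim follows from the last bound in (3).

The number of distinct items in a list is at least its length minus the number of equal pairs. So the expected number of distinct elements of $W$ on good chains is at least
$$\frac{5\eta T}8-\frac{T^2}{2\eta N}=\frac{5\eta T}8-\frac{\eta T}{16}\ge\frac{\eta T}2.$$
Fix hashes for which the number is at least $\eta T/2$.

**The solver.** Store a table that maps the tag and final instance of each good chain to its starting string. These keys are distinct, and there are at most $Bm$ of them. On input $a$, do the following for all $Bt$ pairs $(b,j)$ in parallel.

1. Treat $a$ as the instance at step $j$ of a chain with tag $b$, and advance to step $t$.
2. Look up the starting string.
3. Replay that chain up to step $j$.

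If some replay ends in a pair $(a,w)$, output one such $w$. It is a witness, since every pair produced by $G$ lies in $R$. This circuit solves every instance at a position of a good chain, and hence at least $\eta Bmt/2$ instances of $U$.

**Its size.** The walks take at most $2t$ rounds. In one round, each walk evaluates a hash and $\kappa$ copies of $G$, at a cost of $O(n\kappa S)$ gates. All the membership queries to $F$ in that round, at most $\kappa Bt$ of them, are answered together by Lemma 7. The table of starting strings is used once, also through Lemma 7. The total size is at most
$$\Lambda^{O(1)}\big(Bt^2S+tL+Bm\big).$$
Since $Bt^2S=Bm$ and $tL=8Bm/\eta^2$, this is at most $\Lambda^{c_1}Bm$, for an absolute constant $c_1$ that does not depend on $t$.

Because $U$ is a $K$-core, we get $\eta Bmt/2\le K\Lambda^{c_1}Bm$, that is, $t\le2\Lambda^{c_1+1}$. The choice $t=\lceil4\Lambda^{c_1+1}\rceil$ gives a contradiction. For this $t$ we therefore have $\mu(W)\le\eta$, and $N\le S\Lambda^c$ for an absolute constant $c$. ∎

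### A.3 From Worst-Case Hardness to a Hard Formula

In this section $R$ is $K$-hard, $K=2^{o(n)}$, and $n$ is large. Note that $n,p\le K$.

**Lemma 9.** *For some $K_1$ with $K\le K_1=O(K^2)$, the problem $R$ has a $K_1$-core $U$ of solvable instances with $|U|\ge2^n/K_1$.*

*Proof.* Start with the set $U$ of all solvable instances. While some circuit of some size $S$ solves more than $K_1S$ instances of $U$, record that circuit and delete those instances. The final set is a $K_1$-core, and the recorded circuits have total size at most $2^n/K_1$.

Now run all the recorded circuits, check their answers, and use a table for the final set $U$. This solves every solvable instance. Hence, for an absolute constant $c_2\ge1$,
$$2^n/K\le c_2K\big(2^n/K_1+|U|+1\big).$$
Taking $K_1=4c_2K^2$ gives $|U|\ge 3\cdot2^n/K_1-1\ge2^n/K_1$. ∎

**Lemma 10.** *There is a 3-CNF formula with $K\le k\le\operatorname{poly}(K)$ variables and $O(k)$ clauses whose set $V$ of satisfying assignments has at least $2^{n/4-1}$ elements and has the list property with parameter $K$.*

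*Proof.* Take $U$ from Lemma 9 and put $K_2=KK_1$. We have $|U|\le|R|\le K2^n$. Consequently, the instance of a uniformly random pair in $R$ lies in $U$ with probability at least $1/K_2$, and it equals any given string with probability at most $K_2/2^n$.

Let $r$ be a power of two in $[K_2n,2K_2n)$. Choose the integer $\ell\ge0$ so that
$$M_0=|R|^r2^{-\ell}\in[2^{n/4},2^{n/4+1}).$$
Let $h$ be a random affine map from $r(n+p)$ bits to $\ell$ bits, and let $V_0$ be the set of tuples in $R^r$ on which $h$ vanishes. Pairwise independence gives three estimates.

- By Chebyshev's inequality, $\Pr[|V_0|<M_0/2]\le4/M_0$.
- The expected number of tuples in $V_0$ with no instance in $U$ is at most $M_0(1-1/K_2)^r\le M_0e^{-n}$.
- The expected number of pairs of distinct tuples in $V_0$ that share an instance is at most $M_0^2r^2K_2/2^n$.

All three bounds tend to zero. We may therefore fix $h$ so that $|V_0|\ge M_0/2$, every tuple in $V_0$ contains an instance of $U$, and no two tuples share an instance.

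A circuit of size $\operatorname{poly}(K)$ recognizes $V_0$. Introduce a variable for each input and gate, and add clauses that enforce each gate and require acceptance. Repeat literals so that every clause has exactly three. The satisfying assignments $V$ correspond bijectively to $V_0$.

It remains to prove the list property. Take a sampler of size $S$, and let $\theta(u)$ be its probability of outputting $u$. Define $G$ to run it and return $\bot$ if the output is not in $V$. Otherwise $G$ returns a uniformly chosen pair from the corresponding tuple. The size of $G$ is at most $S\operatorname{poly}(K)$.

For each $u\in V$, choose an instance $a_u\in U$ from its tuple. Since tuples share no instances, the $a_u$ are distinct and
$$\theta(u)/r\le\mu(a_u)\le\theta(u).$$
Apply Theorem 6 with $K_1$ and $\eta/r$. For some $N=S(K/\eta)^{O(1)}$ it gives
$$\sum_{u\in V:\ \theta(u)\le1/N}\theta(u)\le r\,\mu(\{a\in U:\mu(a)\le1/N\})\le\eta.$$
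The other elements of $V$ number at most $N$, and they form the list. ∎

### A.4 Design of the Coupling Layer

*Proof of Theorem 1.* Take the formula of Lemma 10. Let $m=O(k)$ be its number of clauses, and put $d=k+1$. Regard each literal as the linear function $\pm z_i$, and define
$$E(z)=\sum_{i=1}^k\big||z_i|-1\big|+\sum_{\text{clauses }(l_1,l_2,l_3)}\operatorname{ReLU}\big(-2-l_1(z)-l_2(z)-l_3(z)\big).$$
This is a network with one hidden layer, because
$$\big||x|-1\big|=1-\operatorname{ReLU}(x)-\operatorname{ReLU}(-x)+2\operatorname{ReLU}(x-1)+2\operatorname{ReLU}(-x-1).$$
Set
$$\varepsilon=\frac1{d(k+3m)},\qquad\beta=d^2,\qquad g=\varepsilon E,\qquad y^*=-\beta/\varepsilon.$$
The map $g$ is $1/d$-Lipschitz, which proves part 1. By (1),
$$\pi(z)\propto\exp\Big(-\frac{\|z\|^2}2-\frac{\beta E(z)}{s^2}-\frac{\varepsilon^2E(z)^2}{2s^2}\Big).\tag{4}$$

**Mass of the cells.** Let $\Omega=[3/4,5/4]^k$. On the cube $u\odot\Omega$, the literals of a clause satisfied by $u$ sum to at least $-7/4$. Those of a violated clause sum to at most $-9/4$. For $u\in V$ all clause terms therefore vanish, and (4) depends only on the magnitudes $|z_i|$.

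Outside the cells we have $E\ge1/4$. So the integral of (4) over that region is at most $(2\pi)^{k/2}e^{-\beta/8}$. On the cube of half-width $1/\beta$ around one mode, the integral is at least $(2/\beta)^ke^{-2k-1}$. The ratio is at most $\exp(O(d\log d)-d^2/8)$, which is below $2^{-k}$ for large $d$.

**Shape of a cell.** Let $\nu$ be the law of $\mathbf 1+\Delta$, where the $\Delta_i$ are independent with density proportional to $e^{-\beta|x|/s^2}$ on $[-1/4,1/4]$. It has cost $\operatorname{poly}(d)$. Moreover $\pi_\Omega\propto\nu e^{-\psi}$, where
$$\psi=\sum_i\Delta_i+\frac{\|\Delta\|^2}2+\frac{\varepsilon^2\|\Delta\|_1^2}{2s^2},\qquad|\psi|\le2\|\Delta\|_1.$$
It follows that
$$D_{\rm KL}(\nu\|\pi_\Omega)=\mathbb E_\nu\psi+\log\mathbb E_\nu e^{-\psi}\le2\log\mathbb E_\nu e^{2\|\Delta\|_1}\le-2k\log(1-4/\beta)=O(1).$$

Thus $\pi$ is $M$-modal with $M=|V|\ge2^{n/4-1}$. Since $\log d=O(\log K)=o(n)$, part 2 follows. Part 3 is Lemma 8(b), using $K\le d$.

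For part 4, let $J$ be a power of two. Choosing uniformly among $J$ stored modes and drawing the magnitudes from $\nu$ has cost at most $Jd^c$, for an absolute constant $c$. Take the largest such $J$ with $J\le S/d^c$. Lemma 8(a) then gives $\operatorname{gap}(S)\le\log(M/S)+O(\log d)$. ∎

### A.5 The Converse

*Proof of Theorem 2.* Let $n=\lceil\log_2M\rceil\le k$. Choose $h:\{\pm1\}^k\to\{0,1\}^n$ from a $2n$-wise independent family of circuits of size $\operatorname{poly}(d)$. For instance, take $n$ output bits of a random polynomial of degree less than $2n$ over $\mathbb F_{2^k}$. The probability that some string has $2n$ or more preimages in $V$ is at most
$$2^n\binom M{2n}2^{-2n^2}\le\frac{2^n}{(2n)!}<1.$$
Fix an $h$ for which no string does, and let $R=\{(h(u),u):u\in V\}$. This relation has a checker of size $\operatorname{poly}(d)$ and fewer than $2n$ witnesses per instance. Its number $J$ of solvable instances satisfies $J\ge M/(2n)\ge2^n/(4n)$.

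Suppose a circuit of size $S$ solves all of them. Run it on $4nk$ independent uniform instances and return the first valid witness, or a fixed mode if there is none. Distinct instances have distinct witnesses. So each mode is returned with probability at most $1/J+e^{-k}\le2/J$, and the entropy of the output is at least $\log(J/2)$.

By Lemma 8(a), we obtain a distribution of cost $S\operatorname{poly}(d)$ whose divergence from $\pi$ is $O(\log d)$. The assumed bound on the gap now forces $S\ge M/\operatorname{poly}(d)$. Hence $R$ is $K$-hard for some $K=\operatorname{poly}(d)$. Finally, $M=d^{\omega(1)}$ gives $K=2^{o(n)}$. ∎

### A.6 Typical Observations

*Proof of Theorem 4.* Let $k=p$, and let $C(u)\in\{0,1\}^{p-n}$ be the prefix of $P(u)$. With $\tau=d^{-3}$, define
$$\rho(z)=\min\Big\{1,\ \operatorname{ReLU}\Big(\frac{\min_i|z_i|}\tau-1\Big)\Big\},\qquad g(z)=d\,\rho(z)\,\big(1,C(\operatorname{sgn}z)\big).$$
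The map $g$ is $\operatorname{poly}(d)$-Lipschitz in each orthant and vanishes near the orthant boundaries. It is therefore $\operatorname{poly}(d)$-Lipschitz everywhere.

To compute $g$ by a ReLU network, map each $z_i$ to $[0,1]$ by a ramp on $[-\tau,\tau]$. Simulate the gates of $C$ by $\min$, $\max$ and $x\mapsto1-x$. Then take the minimum of each output with $\rho(z)$ and multiply by $d$. The simulation is exact whenever $\rho(z)>0$, and the result is zero otherwise.

**The observation.** An observation from the model is $y^*=g(z^*)+\xi$, where $z^*\sim\mathcal N(0,I_k)$ and $\xi\sim\mathcal N(0,s^2I)$ are independent. Put $v=C(\operatorname{sgn}z^*)$ and $e=(1,v)$. The prefix $v$ is uniform. By Gaussian tail bounds, with probability $1-\delta-O(1/d)$ the prefix $v$ is $K$-resistant and
$$\rho(z^*)=1,\qquad\|\xi\|\le d/8,\qquad\langle\xi,e/\|e\|\rangle^2\le2s^2\log d.\tag{5}$$
Fix such an outcome. Let $V=C^{-1}(v)$, which has $2^n$ elements, and let $\Omega=[\tau,\infty)^k$.

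**Mass of the cells.** On the cells we have $g=d\rho e$, so the density depends only on the magnitudes. Off the cells, either $g=0$ or $C(\operatorname{sgn}z)\ne v$. In both cases $\|g(z)-de\|\ge d/\sqrt2$, using $(1-\rho)^2+\rho^2\ge1/2$. Hence $\|g(z)-y^*\|\ge d/2$ off the cells.

The part of one cell where $\rho=1$ has prior mass at least $2^{-k-1}$, and there $\|g(z)-y^*\|\le d/8$. For large $d$, the posterior mass off the cells is therefore at most
$$2^{k+1}\exp\Big(-\frac{d^2/4-d^2/64}{2s^2}\Big)\le2^{-k}.$$

**Shape of a cell.** Let $\nu$ be $\pi_\Omega$ conditioned on $\rho=1$. Under $\nu$ the coordinates are independent standard Gaussians conditioned to be at least $2\tau$, so $\nu$ has cost $\operatorname{poly}(d)$. Everywhere on a cell, (5) gives
$$\|y^*-g(z)\|^2=\|\xi+d(1-\rho)e\|^2\ge\|\xi\|^2-2s^2\log d.$$
So the likelihood is at most $d$ times its value on $\{\rho=1\}$. That set carries at least half of the prior mass of the cell. Thus
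$$D_{\rm KL}(\nu\|\pi_\Omega)=-\log\pi_\Omega(\rho=1)\le\log(2d),$$
and $\pi$ is $2^n$-modal.

**The list property.** Let $R=\{(a,u):P(u)=(v,a)\}$. Resistance says exactly that $\{0,1\}^n$ is a $K$-core of $R$. Given a sampler for strings $u$, evaluate $P(u)$, and output $(a,u)$ if the result has the form $(v,a)$ and $\bot$ otherwise. This adds $O(K)$ gates. Modes and instances correspond bijectively, so Theorem 6 gives the list property with parameter $K$. Since $d=O(K)$, Lemma 8(b) completes the proof. ∎

## B Remaining Derivations

### B.1 Proof of Corollary 3

Take $r=d^{\lceil1/\alpha\rceil}$ independent copies of the problem in Theorem 1. Together they form one coupling layer of dimension $D=rd$, with posterior $\pi^{\otimes r}$. If $q$ has cost at most $D^C$, then so does each of its block marginals $q_i$. KL divergence from a product measure is superadditive, so (2) gives
$$D_{\rm KL}(q\|\pi^{\otimes r})\ge\sum_{i=1}^rD_{\rm KL}(q_i\|\pi)\ge r\big(\log M-O_{C,\alpha}(\log d)\big).$$
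Since $M=d^{\omega(1)}$, this is eventually at least $r\ge D^{1-\alpha}$. ∎

### B.2 Proof of Corollary 5

The proofs of Theorems 4 and 6 use $P$ and the sampler only as subcircuits, so they remain valid with gates for $P$. It suffices to show that every prefix is $O(n^2)$-resistant against such circuits. Only sizes $S\le2^n$ need to be considered.

Fix a prefix $v$ and a circuit of size $S$. Run the circuit on all $2^n$ inputs and apply $P$ to each answer. This makes at most $2^{2n+1}$ queries to $P$. Given the earlier answers, each new query returns a string with prefix $v$ with probability at most
$$\frac{2^n}{2^{4n}-2^{2n+1}}\le2^{1-3n}.$$
Solving $j$ instances requires $j$ distinct queries with this prefix. For $n\ge3$, this has probability at most $(2^{2n+1}\cdot2^{1-3n})^j\le2^{-j}$.

There are $2^{O(n^2S)}$ circuits of size $S$, and there are $2^{3n}$ prefixes. Take $j=KS$, where $K$ is a sufficiently large multiple of $n^2$. A union bound over sizes, circuits and prefixes gives failure probability at most $2^{-n}$. ∎

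In particular, for each $v$ the relation $\{(a,u):P(u)=(v,a)\}$ has unique witnesses and is $O(n^2)$-hard relative to $P$, as claimed in Section 2.3.
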